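# The Gains from Repeated Self-Distillation Do Not Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated self-distillation trains a sequence of models, each on a mixture of the labels and its predecessor's predictions. For linear regression in dimension $d$, Pareek, Du and Oh showed that the last model can beat optimally tuned ridge regression by a factor of order $d$. We show that none of this gain can be kept if the process continues. On every problem instance, and for every infinite sequence of real imitation parameters, the limit superior of the excess risk is at least the risk of tuned ridge. We also determine, up to universal constants and instance by instance, the smallest risk that can be held for $L$ consecutive steps. Two constructions mark the limits of the bound. With a new penalty at each step, bounded away from zero, the largest lasting gain is exactly $2$. With two teachers, the whole factor of order $d$ can be kept forever.

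## 1 Introduction

In self-distillation (SD), a student with the same architecture as its teacher is trained on the teacher's data, with per-sample loss
$$\xi\cdot\ell(\hat y_T,y_S(\theta))+(1-\xi)\cdot\ell(y,y_S(\theta)).\tag{1}$$
Here $y$ is the label, $\hat y_T$ and $y_S(\theta)$ are the two models' predictions, and $\xi$ is the imitation parameter. The student can teach in turn, which produces generations $S_0,S_1,S_2,\dots$ [4].

Pareek, Du and Oh [11] measured the value of this repetition in fixed design linear regression. If the design has rank $r$ and $\xi_1,\dots,\xi_r\in\mathbb R$ are optimized jointly, the excess risk of $S_r$ can be $\Omega(r)$ times smaller than that of tuned ridge. Allowing more steps never hurts, because the whole schedule is optimized again for each horizon. They point out that a schedule which is optimal for one generation need not be optimal for another [11, Appendix C.1], but do not quantify the loss. This raises a question about the process itself: *can a single run of self-distillation get ahead of ridge regression and stay ahead?*

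Let $R_k$ be the excess risk of $S_k$, and let $R_{\rm ridge}$ be that of tuned ridge. We call $R_{\rm ridge}/\limsup_k R_k$ the *lasting gain*.

**Contributions.**

- In the model of [11], the lasting gain never exceeds $1$ (Theorem 1). The schedule may be negative, unbounded or aperiodic, and may depend on the true parameter. The risk returns to the ridge level within a number of steps that does not depend on the dimension, the signal or the schedule.
- For every instance with distinct singular values, we give matching upper and lower bounds on the risk that can be held for $L$ steps (Theorem 2).
- If the ridge penalties $\lambda_k$ vary and $\sum_k\lambda_k=\infty$, the supremum of the lasting gain is exactly $2$ (Theorem 3).
- If each student learns from its two predecessors, all late generations can be arbitrarily close to optimal (Theorem 4). This requires weights outside the simplex. With convex weights, no bounded number of recent teachers gives a lasting gain, under any test distribution (Theorem 5).

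## 2 Related Work

**Gains at a chosen generation.** Das and Sanghavi [3] proved that one step of SD can beat tuned ridge, and Pareek et al. [11] obtained the factor $\Omega(r)$ with $r$ steps. In random design, Dang, Patil and Rinaldo [2] analyze one optimally mixed step. Lecoiu, Mukherjee and Sur [8] prove that multi-step SD is asymptotically optimal among spectral shrinkage estimators. These guarantees concern the generation for which the parameters were tuned.

**Long runs of self-distillation.** Mobahi, Farajtabar and Bartlett [10] showed that $\xi=1$ eventually underfits. The closest result to ours is due to Borup and Andersen [1, Section 4.4]: for a *constant* $\xi\in[0,1)$, the generations converge to ridge with penalty $\lambda/(1-\xi)$. That is a statement about a fixed point. It does not cover varying real schedules, which produce the gains of [11] and need not converge. Garg, Bhattacharya and Sur [5] study long runs with labels regenerated at each round.

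Dang et al. [2, Figure 8] observe numerically that the scheme studied here can be non-monotone. Theorem 1 shows that every infinite run that ever beats tuned ridge is non-monotone. Their monotone "recursive" variant stores the previous mixed labels and is a different process.

**Related questions and tools.** Kornowski and Shamir [7] raised an analogous question for gradient descent: does acceleration at selected horizons extend to all horizons? The proof of Theorem 1 uses a quantitative form of two classical facts about a weighted shift operator: it has approximate eigenvectors, and its spectrum is invariant under rotation [12]. The proof of Theorem 4 borrows the small closed loops used in driftless control [9].

## 3 Problem formulation and background on self-distillation

### 3.1 Linear regression

We work in the setting of [11].

**Assumption 1.** The design $\mathbf X\in\mathbb R^{d\times n}$ is fixed and has rank $r\ge1$. The responses are $\mathbf Y=\mathbf X^\top\theta^\star+\boldsymbol\eta$, where $\mathbb E\boldsymbol\eta=0$, $\mathbb E\boldsymbol\eta\boldsymbol\eta^\top=\gamma^2\mathbf I_n$ and $\gamma>0$.

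The excess risk of $\hat\theta$ is $\mathbb E\|\hat\theta-\theta^\star\|^2_{\hat\Sigma}$, where $\hat\Sigma=\mathbf X\mathbf X^\top/n$. Let $\mathbf X=\sum_{j\le r}s_j\mathbf u_j\mathbf v_j^\top$ be the singular value decomposition, with $s_1\ge\dots\ge s_r>0$. Put
$$x_j=s_j^2,\qquad b_j=s_j^2\langle\theta^\star,\mathbf u_j\rangle^2/n,\qquad\sigma^2=\gamma^2/n.$$
A *filter* $f\in\mathbb R^r$ defines the estimator $\sum_jf(j)\,s_j^{-1}\langle\mathbf Y,\mathbf v_j\rangle\mathbf u_j$, whose excess risk is
$$R(f)=\sum_{j=1}^r\Big(b_j(1-f(j))^2+\sigma^2f(j)^2\Big).\tag{2}$$
Throughout, operations on vectors and inequalities between them are coordinatewise.

Ridge with penalty $\mu$ is $\hat\theta(\mu)=(\mathbf X\mathbf X^\top+\mu\mathbf I_d)^{-1}\mathbf X\mathbf Y$, and its filter is $\varphi_\mu=x/(x+\mu)$. We include the limits $\varphi_0=1$ and $\varphi_\infty=0$. Define
$$R_{\rm ridge}=\min_{\mu\in[0,\infty]}R(\varphi_\mu),\qquad R_{\rm opt}=\min_fR(f),\qquad{\rm Bias}(\mu)=\sum_jb_j\Big(\frac{\mu}{x_j+\mu}\Big)^2.$$
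The value $R_{\rm opt}$ is attained at $f^\star=b/(b+\sigma^2)$. It is the lower bound for SD in [11, Theorem 4].

### 3.2 Repeated self-distillation

The first teacher is $\hat\theta_0=\hat\theta(\lambda_0)$. Minimizing (1), with squared loss and ridge penalty $\lambda_k>0$, gives
$$\hat\theta_k=(\mathbf X\mathbf X^\top+\lambda_k\mathbf I_d)^{-1}\mathbf X\big(\xi_k\mathbf X^\top\hat\theta_{k-1}+(1-\xi_k)\mathbf Y\big).$$
The filters therefore satisfy
$$(x+\lambda_k)f_k=x\,(\xi_kf_{k-1}+1-\xi_k),\tag{3}$$
and $R_k=R(f_k)$. As in [11], the parameters may depend on $(\mathbf X,\theta^\star,\gamma^2)$ but not on the noise. The penalty is shared, $\lambda_k=\lambda$, unless we say otherwise.

The following condition from [11] is needed only for our constructions.

**Assumption 2.** The singular values $s_1,\dots,s_r$ are distinct.

The *separation family* of [11, Theorem 1 and Appendix E] consists of the instances that satisfy Assumption 2, $\theta^\star\parallel\mathbf u_1$, $s_1^2\le2s_r^2$ and $\|\theta^\star\|^2>99r\gamma^2s_1^2/s_r^4$. On this family, $R_{\rm opt}\le\sigma^2$ and $R_{\rm ridge}\ge0.98\,r\sigma^2$.

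## 4 Main results for linear regression

### 4.1 No schedule stays ahead of ridge

**Theorem 1.** *Under Assumption 1, for every $\lambda>0$ and every real sequence $\xi_1,\xi_2,\dots$,*
$$\limsup_{k\to\infty}R_k\ \ge\ R_{\rm ridge}.$$
*More precisely, let $\varepsilon\in(0,1)$, $\kappa=\max\{1,s_1^2/\lambda\}$ and $M=4(1+\lambda/s_r^2)/\varepsilon$. If $L\ge729\,\kappa^2\varepsilon^{-2}\log M$, then for every $m\ge0$,*
$$\max_{m\le k\le m+L}R_k\ \ge\ (1-\varepsilon)R_{\rm ridge}.\tag{4}$$

The constant $1$ is optimal, since $\xi_k=0$ reproduces ridge. On the separation family, every schedule has infinitely many generations whose risk is at least $0.97r$ times the optimum for that number of steps.

The theorem also rules out gradual progress. In an infinite run where each student is at least as good as its teacher, no generation beats tuned ridge. In a finite run of this kind, only the last $L$ generations can have risk below $(1-\varepsilon)R_{\rm ridge}$.

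**Proof sketch.** Put $a=x/(x+\lambda)$, and first let $\xi_k$ alternate between $1$ and $-1$. The filters approach the cycle formed by $2a^2/(1+a^2)$ and $2a/(1+a^2)$. Their average risk equals the value of (2), read with squared moduli, for ridge with the *complex* penalty $\lambda/(1-\mathrm i)$. Complex penalties never help, because
$$\Big|\frac{x}{x+\mu}\Big|\ge\frac{x}{x+|\mu|},\qquad\Big|\frac{\mu}{x+\mu}\Big|\ge\frac{|\mu|}{x+|\mu|}.$$
For a general schedule, we find real weights $q_k$ with $\xi_{k+1}q_{k+1}\approx\rho q_k$. The Fourier transform of $(q_kf_k)_k$ at a point $z$ of the unit circle is then approximately a multiple of ridge with penalty $\lambda/(1-\rho z)$. By Parseval's identity, $\sum_kq_k^2R_k$ is approximately an average of complex ridge risks. Appendix B contains the full proof.

**Remark 4.1.** The proof works for any nonnegative weights on the terms of (2). It therefore covers correlated noise and the Euclidean risk of [3]. Also, if a test covariance satisfies $c\hat\Sigma\preceq\Sigma\preceq C\hat\Sigma$, comparing the two norms shows that the lasting gain in $\Sigma$-risk is at most $C/c$.

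### 4.2 The lifetime of a gain is set by the accumulated penalty

Define the best risk that can be held for $L\ge1$ steps by
$$R^{(L)}(\lambda)=\inf_{m,\ \xi_1,\xi_2,\dots}\ \max_{m\le k\le m+L}R_k.$$

**Theorem 2.** *Under Assumptions 1 and 2, for all $\lambda>0$ and $L\ge1$,*
$$\frac1{33}H\le R^{(L)}(\lambda)\le5H,\qquad\text{where}\quad H=\min\big\{R_{\rm ridge},\ R_{\rm opt}+{\rm Bias}(L\lambda)\big\}.$$
*The lower bound does not need Assumption 2.*

The proof is in Appendix C. It shows that one of two simple strategies is always optimal up to a constant. The first stays at ridge. The second reaches $f^\star$ and then sets $\xi=1$, at the cost of the bias of a penalty $L\lambda$.

On the separation family, $b_1>99r\sigma^2$ and $b_j=0$ for $j\ge2$. Up to universal constants, Theorem 2 then reads
$$R^{(L)}(\lambda)\asymp\frac{\gamma^2}{n}\min\Big\{r,\ 1+\Big(\frac{L\lambda\|\theta^\star\|}{\gamma s_1}\Big)^2\Big\}.$$
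In particular, the run length in (4) must grow as $\lambda\to0$. At the other extreme, on any instance with ${\rm Bias}(\lambda)\ge R_{\rm ridge}$, a teacher and its student cannot both gain more than a factor of $33$.

### 4.3 Varying the penalty gives a lasting gain of exactly two

**Theorem 3.** *Under Assumption 1, for all $\xi_k\in\mathbb R$ and $\lambda_k>0$ with $\sum_k\lambda_k=\infty$,*
$$\limsup_{k\to\infty}R_k\ge\tfrac12R_{\rm ridge}.$$
*For every $\varepsilon>0$, there are an instance satisfying Assumption 2 and a schedule $(\lambda_k,\xi_k)$ of period two such that $0<R_k\le(\frac12+\varepsilon)R_{\rm ridge}$ for all $k\ge1$.*

In the example, tuned ridge has equal bias and variance. Even generations pay essentially only the bias, and odd generations only the variance. The proof is in Appendix D.

The divergence condition cannot be dropped. After reaching $f^\star$, a run with $\xi_k=1$ and a tiny total remaining penalty barely moves.

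### 4.4 Two teachers keep the whole gain

Suppose now that $S_k$ is fitted, with the shared penalty, to the labels
$$\alpha_k\mathbf X^\top\hat\theta_{k-1}+\beta_k\mathbf X^\top\hat\theta_{k-2}+(1-\alpha_k-\beta_k)\mathbf Y,\qquad\beta_1=0.$$

**Theorem 4.** *Under Assumptions 1 and 2, for all $\lambda>0$ and $\varepsilon>0$, there is an eventually periodic real schedule $(\alpha_k,\beta_k)$ such that $R_k\le R_{\rm opt}+\varepsilon$ for every $k\ge2r+2$.*

Additional teachers do not improve the optimal final generation [11, Appendix C.1]. For the lasting gain, Theorems 1 and 4 separate two teachers from one by the entire ratio $R_{\rm ridge}/R_{\rm opt}$. This ratio is at least $0.98d$ on the full-rank instances of the separation family.

**Proof sketch.** Read backward in time, the two-teacher recursion with large weights discretizes a controlled differential equation. We construct a small attracting loop through $f^\star$, and show that a periodic orbit survives the discretization. Two interleaved one-teacher runs then reach this orbit exactly. Appendix E gives the details.

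### 4.5 Convex weights give no lasting gain under any test distribution

For conventional weights, no statistical assumption is needed. Fix any data $(\mathbf X,\mathbf Y)$. Let $S_k$ be fitted, with the shared penalty, to
$$\sum_{l<k}\xi_{k,l}\mathbf X^\top\hat\theta_l+\Big(1-\sum_{l<k}\xi_{k,l}\Big)\mathbf Y.$$

**Theorem 5.** *Suppose that $\xi_{k,l}\ge0$, that $\sum_l\xi_{k,l}\le1$, and that $\xi_{k,l}\to0$ as $k\to\infty$ for each fixed $l$. Then for some $\mu\in[\lambda,\infty]$, the filter $\varphi_\mu$ is a convex combination of limit points of $(f_k)$. Consequently, for every convex $\Phi:\mathbb R^d\to\mathbb R$,*
$$\limsup_{k\to\infty}\Phi(\hat\theta_k)\ge\Phi(\hat\theta(\mu)).$$

This covers ensembles of recent teachers and exponential moving averages with a fixed rate. It holds for each realization of the data, so it allows random design, distribution shift and weights tuned on a validation set. The proof is in Appendix F.

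## 5 Conclusion

The factor-$d$ gain from repeated self-distillation belongs to selected generations. With one teacher and one penalty, a run must keep returning to the risk level of ridge regression. Varying the penalty can preserve a factor of two, and a second teacher can preserve the whole gain.

We do not claim that the exponents in the run length of (4) are optimal, or that the schedules of Theorem 4 are numerically stable. The lasting gain for signed parameters under an arbitrary test covariance remains open.

## Appendix A. Notation

Write $g_k=1-f_k$. With a shared penalty and $a=x/(x+\lambda)\in(0,1)^r$, equation (3) becomes
$$f_k-a\xi_kf_{k-1}=a(1-\xi_k),\qquad g_k-a\xi_kg_{k-1}=1-a.\tag{5}$$
For $G,F\in\mathbb C^r$, define the seminorm
$$\|(G,F)\|^2=\sum_j\big(b_j|G(j)|^2+\sigma^2|F(j)|^2\big).$$
It is monotone in the moduli of the coordinates, and $R(f)=\|(1-f,f)\|^2$. For real $c_k$ with $\sum_kc_k=1$, the triangle inequality gives
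$$R\Big(\sum_kc_kf_k\Big)\le\Big(\sum_k|c_k|\Big)^2\max_kR_k.\tag{6}$$
Our lower bounds for a run $f_m,\dots,f_{m+L}$ use nothing about $f_m$ except its risk. We therefore relabel the run as $f_0,\dots,f_L$ and write $\bar R=\max_{0\le k\le L}R_k$.

## Appendix B. Proof of Theorem 1

We first construct the weights.

**Lemma B.1.** *Let $M>1$, let $w\ge1$ be an integer, and put $N=\lceil8w\log M\rceil+2$. Suppose that $L\ge Nw$ and that $1/M\le|\xi_k|\le M$ for $1\le k\le L$. Then there are $\rho>0$ and real numbers $q_0,\dots,q_L$ and $\tilde q_0,\dots,\tilde q_{L-1}$ such that*
$$q_0=q_L=0,\qquad\xi_{k+1}q_{k+1}=\rho(q_k+\tilde q_k),\qquad\sum_kq_k^2=1,\qquad\sum_k\tilde q_k^2\le4/w^2.$$

*Proof.* Let $c_k(\rho)=\rho^k/(\xi_1\cdots\xi_k)$, with $c_0=1$. For $1\le i\le N$, put
$$I_i=\{(i-1)w,\dots,iw-1\},\qquad A_i(\rho)=\sum_{k\in I_i}c_k(\rho)^2.$$
The sequence $|c_k(\rho)|$ is nonincreasing in $k$ when $\rho=1/M$, and nondecreasing when $\rho=M$. By continuity, for each $i<N$ there is $\rho_i\in[1/M,M]$ with $A_i(\rho_i)=A_{i+1}(\rho_i)$.

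The $N-2$ ratios $\rho_i/\rho_{i-1}$, for $2\le i\le N-1$, have product at least $M^{-2}$. One of them is therefore at least $M^{-2/(N-2)}\ge e^{-1/(4w)}$. Fix this $i$ and set $\rho=\rho_i$.

Changing $\rho_{i-1}$ to $\rho$ multiplies $c_k^2$ by $(\rho/\rho_{i-1})^{2k}$. Indices in $I_{i-1}$ and $I_i$ differ by less than $2w$. Hence
$$\frac{A_{i-1}(\rho)}{A_i(\rho)}\le\max\big\{1,(\rho_{i-1}/\rho)^{4w}\big\}\le e,\qquad A_{i+1}(\rho)=A_i(\rho).$$

Let $\chi$ equal $1$ on $[(i-1)w,iw]$, vanish outside $((i-2)w,(i+1)w)$, and be linear on the two intervals in between. Define
$$q_k=\chi(k)c_k(\rho),\qquad\tilde q_k=(\chi(k+1)-\chi(k))\,c_k(\rho).$$
The first two claims hold, since $\chi(0)=\chi(L)=0$ and $\xi_{k+1}c_{k+1}=\rho c_k$. Moreover,
$$\sum_k\tilde q_k^2=\frac{A_{i-1}(\rho)+A_{i+1}(\rho)}{w^2}\le\frac{4A_i(\rho)}{w^2}\le\frac4{w^2}\sum_kq_k^2.$$
Rescaling $q$ and $\tilde q$ finishes the proof. ∎

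*Proof of Theorem 1.* Put $t=\varepsilon/4$. We prove that
$$(1-t)\sqrt{R_{\rm ridge}}\le(1+t)\sqrt{\bar R}.\tag{7}$$
This implies (4), because $((1-t)/(1+t))^2\ge1-4t$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives the first claim.

**Step 1: a very small or very large parameter.** Suppose that some $\xi=\xi_k$ in the run satisfies $|\xi|\le t$ or $|\xi|\ge M$. Set $\mu=\lambda/|1-\xi|$ and $D=1-a+a|1-\xi|$. Then
$$\varphi_\mu=\frac{a|1-\xi|}{D},\qquad1-\varphi_\mu=\frac{1-a}{D},\qquad D\ge|1-a\xi|\ge\big|1-a|\xi|\big|.$$
By (5),
$$D\varphi_\mu\le|f_k|+a|\xi|\,|f_{k-1}|,\qquad D(1-\varphi_\mu)\le|g_k|+a|\xi|\,|g_{k-1}|.$$

If $|\xi|\le t$, then $(1-t)\varphi_\mu\le|f_k|+t|f_{k-1}|$. If $|\xi|\ge M$, then $a|\xi|\ge1/t$ in every coordinate, and dividing by $a|\xi|$ gives $(1-t)\varphi_\mu\le t|f_k|+|f_{k-1}|$. In each case the same inequality holds for $1-\varphi_\mu$, with $g$ in place of $f$. Taking seminorms proves (7).

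**Step 2: the transformed recursion.** We may now assume that $1/M\le t<|\xi_k|<M$ throughout the run. Let $w=\lceil8\kappa/\varepsilon\rceil$, so that $9\le w\le9\kappa/\varepsilon$. Since $\log M>1$, we have $Nw\le9w^2\log M\le L$. Lemma B.1 therefore applies, and $\kappa\|\tilde q\|_2\le2\kappa/w\le t$.

For $|z|=1$, define
$$Q=\sum_kq_kz^k,\qquad F=\sum_kq_kz^kf_k,\qquad G=\sum_kq_kz^kg_k.$$
Define $\tilde Q,\tilde F,\tilde G$ in the same way, with $\tilde q$ in place of $q$. Put $y=x/\lambda$, $\zeta=\rho z$ and $\Delta=(1-\zeta)Q-\zeta\tilde Q$. Equation (5) is equivalent to
$$(1+y)g_k-y\xi_kg_{k-1}=1,\qquad(1+y)f_k-y\xi_kf_{k-1}=y(1-\xi_k).$$
Multiply by $q_kz^k$ and sum over $1\le k\le L$. Using $\xi_kq_k=\rho(q_{k-1}+\tilde q_{k-1})$ and $q_0=q_L=0$, we obtain
$$\big(1+y(1-\zeta)\big)G-y\zeta\tilde G=Q,\qquad\big(1+y(1-\zeta)\big)F-y\zeta\tilde F=y\Delta.\tag{8}$$

**Step 3: comparison with a real ridge.** Let $E=1+y|1-\zeta|$. Then $y|\zeta|\le y+y|1-\zeta|\le\kappa E$. From (8) and the definition of $\Delta$,
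$$|Q|\le E\big(|G|+\kappa|\tilde G|\big),\qquad y|\Delta|\le E\big(|F|+\kappa|\tilde F|\big),\qquad|Q|+y|\Delta|\ge E\,\omega,$$
where $\omega=|Q|-\kappa|\tilde Q|$ is a scalar.

Suppose $\omega>0$. The scalar penalty $\mu=\lambda|Q|/|\Delta|\in(0,\infty]$ has filter $\varphi_\mu=y|\Delta|/(|Q|+y|\Delta|)$. The three inequalities give
$$\omega(1-\varphi_\mu)\le|G|+\kappa|\tilde G|,\qquad\omega\varphi_\mu\le|F|+\kappa|\tilde F|.$$
Take seminorms and use $R(\varphi_\mu)\ge R_{\rm ridge}$. This yields
$$|Q|\sqrt{R_{\rm ridge}}\le\kappa|\tilde Q|\sqrt{R_{\rm ridge}}+\|(G,F)\|+\kappa\|(\tilde G,\tilde F)\|.\tag{9}$$
When $\omega\le0$, inequality (9) is trivial. So it holds for every $z$ on the unit circle.

**Step 4: Parseval's identity.** For $z$ uniform on the unit circle, $\mathbb E|Q|^2=1$ and $\mathbb E|\tilde Q|^2=\|\tilde q\|_2^2$. Likewise,
$$\mathbb E\|(G,F)\|^2=\sum_kq_k^2R_k\le\bar R,\qquad\mathbb E\|(\tilde G,\tilde F)\|^2=\sum_k\tilde q_k^2R_k\le\|\tilde q\|_2^2\,\bar R.$$
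Taking $L^2$ norms in (9) gives $\sqrt{R_{\rm ridge}}\le t\sqrt{R_{\rm ridge}}+(1+t)\sqrt{\bar R}$, which is (7). ∎

## Appendix C. Proof of Theorem 2

The first lemma is a variant of the interpolation argument in [11, Theorem 4]. One extra step makes it exact for every target and every penalty.

**Lemma C.1.** *Under Assumption 2, for all $\lambda>0$ and $f\in\mathbb R^r$, some real schedule gives $f_{r+1}=f$.*

*Proof.* Starting from $g_0=1-a$, equation (5) gives $g_k=(1-a)W_k(a)$, where
$$W_k(T)=1+\sum_{i=1}^k\xi_k\xi_{k-1}\cdots\xi_{k-i+1}T^i.$$
Every polynomial of degree $k$ with constant term $1$ and no zero coefficient has this form: take the $\xi$'s to be the ratios of consecutive coefficients.

Choose $W$ of degree at most $r$ with $W(0)=1$ and $W(a_j)=(1-f(j))/(1-a_j)$ for all $j$. Adding $c\,T\prod_j(T-a_j)$ preserves these values. Since every $a_j$ is positive, the coefficients of $T,\dots,T^{r+1}$ in $T\prod_j(T-a_j)$ are all nonzero. So all but finitely many $c$ give a polynomial of the required form. ∎

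**Lemma C.2.** *If filters $F,F'$ satisfy $\alpha F+\beta xF'=\beta x$ for scalars $\alpha>0$ and $\beta\ne0$, then $R_{\rm ridge}\le R(F)+R(F')$.*

*Proof.* The hypothesis also gives $\alpha(1-F)+\beta x(1-F')=\alpha$. Take absolute values in both identities and divide by $\alpha+|\beta|x$. With $\mu=\alpha/|\beta|$, this gives
$$\varphi_\mu\le\max\{|F|,|F'|\},\qquad1-\varphi_\mu\le\max\{|1-F|,|1-F'|\}.$$
Substitute these bounds into (2). ∎

**Lemma C.3.** *Consider a run of (3) with arbitrary positive penalties, and let $\Lambda=\lambda_1+\dots+\lambda_L$. For every $K>1$,*
$$R_{\rm ridge}\le\Big(1+\Big(\frac{K+1}{K-1}\Big)^2\Big)\bar R\qquad\text{or}\qquad{\rm Bias}\Big(\frac\Lambda{2K}\Big)\le2\bar R.$$

*Proof.* Suppose first that some $\xi_k\le0$. Then $F'=(f_k-\xi_kf_{k-1})/(1-\xi_k)$ is a convex combination of $f_k$ and $f_{k-1}$. Equation (3) reads $\lambda_kf_k+(1-\xi_k)xF'=(1-\xi_k)x$. Lemma C.2 gives $R_{\rm ridge}\le2\bar R$.

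Otherwise, the numbers $q_0=1$ and $q_k=1/(\xi_1\cdots\xi_k)$ are positive. For $i<l$, multiply (3) by $q_k$ and sum over $i<k\le l$. The sum telescopes to
$$\alpha F+x(q_lf_l-q_if_i)=x(q_l-q_i),\qquad\alpha=\sum_{i<k\le l}\lambda_kq_k,\qquad F=\frac1\alpha\sum_{i<k\le l}\lambda_kq_kf_k.\tag{10}$$
Here $R(F)\le\bar R$ by (6).

Suppose that some $q_i$ and $q_l$ differ by a factor of at least $K$. Apply Lemma C.2 with $\beta=q_l-q_i$ and $F'=(q_lf_l-q_if_i)/\beta$. By (6), $R(F')\le((K+1)/(K-1))^2\bar R$. This is the first alternative.

If there is no such pair, take $i=0$ and $l=L$. Then $\nu=\alpha/(q_0+q_L)\ge\Lambda/(2K)$. Equation (10) is equivalent to
$$\alpha=\alpha(1-F)+x(q_Lg_L-q_0g_0).$$
Taking absolute values and dividing by $\alpha+x(q_0+q_L)$ gives
$$\frac\nu{\nu+x}\le\max\Big\{|1-F|,\ \frac{q_0|g_0|+q_L|g_L|}{q_0+q_L}\Big\}.$$
Hence ${\rm Bias}(\nu)\le2\bar R$. Since ${\rm Bias}$ is nondecreasing, the second alternative follows. ∎

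*Proof of Theorem 2.* For the lower bound, use Lemma C.3 with $K=2$, together with ${\rm Bias}(4\mu)\le16\,{\rm Bias}(\mu)$. Either $R_{\rm ridge}\le10\bar R$ or ${\rm Bias}(L\lambda)\le32\bar R$. Since also $R_{\rm opt}\le\bar R$, we have $H\le33\bar R$.

For the upper bound, let $\mu\in(0,\infty)$. Lemma C.1 reaches $\varphi_\mu$, and the parameter $\xi=1-\lambda/\mu$ keeps this filter fixed. Hence $R^{(L)}(\lambda)\le R_{\rm ridge}$.

Alternatively, reach $f^\star\in[0,1]^r$ and then use $\xi=1$. After $i\le L$ further steps, the filter is $a^if^\star$. It satisfies $0\le a^if^\star\le f^\star$ and
$$0\le1-a^if^\star\le1-f^\star+\min\{1,L\lambda/x\}\le1-f^\star+2(1-\varphi_{L\lambda}).$$
Its risk is therefore at most
$$\big(\sqrt{R_{\rm opt}}+2\sqrt{{\rm Bias}(L\lambda)}\big)^2\le5\big(R_{\rm opt}+{\rm Bias}(L\lambda)\big).\qquad∎$$

## Appendix D. Proof of Theorem 3

**Lower bound.** Suppose that $R_k\le B$ for all $k\ge m$. Fix $K>1$, and apply Lemma C.3 to longer and longer runs starting at $m$. If the second alternative always holds, then $\Lambda\to\infty$ gives $R_{\rm ridge}\le R(0)={\rm Bias}(\infty)\le2B$. So in either case,
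$$R_{\rm ridge}\le\Big(1+\Big(\frac{K+1}{K-1}\Big)^2\Big)B.$$
Now let $K\to\infty$.

**The example.** Let $h\le1/2$ be the reciprocal of an integer. Take $r=d=n=1+h^{-3}$ and $\sigma^2=1$. Set $x_1=1$ and $b_1=h^{-3}$. For $j\ge2$, take distinct $x_j\in[(1-h)h^2,h^2]$ and $b_j=0$. Then
$$hR(f)=\Big(\frac{1-f(1)}h\Big)^2+hf(1)^2+\frac1{r-1}\sum_{j\ge2}\Big(\frac{f(j)}h\Big)^2.\tag{11}$$

For ridge, (11) gives $hR(\varphi_\mu)\ge U^2+V^2$, where
$$U=\frac{\mu}{h(1+\mu)},\qquad V=\frac{(1-h)h}{h^2+\mu}.$$
Put $c=(1-h)/(1+2h)$. If $\mu\ge2h$, then $U\ge2c$. If $\mu\le h/2$, then $V\ge2c$. In between,
$$UV=\frac{1-h}{(1+\mu)(1+h^2/\mu)}\ge c^2.$$
Hence $hR_{\rm ridge}\ge2c^2$.

Now start with $\lambda_0=h$. Use $(\lambda_k,\xi_k)=(1,-1-1/h)$ for odd $k$, and $(\lambda_k,\xi_k)=(h,1)$ for even $k$. Equation (3) is equivalent to $(x+\lambda_k)g_k=\lambda_k+x\xi_kg_{k-1}$. By induction, $g_k(1)=h/(1+h)$ for even $k$, and $g_k(1)=0$ for odd $k$.

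For $j\ge2$, we have $f_0(j)\in[0,1]$. Induction then gives, for odd $k$,
$$0\le f_k(j)=\frac{x_j}{1+x_j}\Big(1+\Big(1+\frac1h\Big)g_{k-1}(j)\Big)\le h(1+2h)\le1,$$
and $0\le f_k(j)\le hf_{k-1}(j)$ for even $k\ge2$.

By (11), $hR_k\le h+(1+2h)^2$ for odd $k$, and $hR_k\le1+h+h^2(1+2h)^2$ for even $k\ge2$. Both bounds are at most $1+7h$. Thus
$$\sup_{k\ge1}\frac{R_k}{R_{\rm ridge}}\le\frac{1+7h}{2c^2},$$
which tends to $1/2$ as $h\to0$. All the risks are positive because $b_1>0$. ∎

## Appendix E. Proof of Theorem 4

Put $p=\lambda/x$, a vector with distinct positive coordinates. The two-teacher recursion is
$$(1+p)f_k=\alpha_kf_{k-1}+\beta_kf_{k-2}+1-\alpha_k-\beta_k.\tag{12}$$

**Step 1: every pair of filters is reachable.** Take $\alpha_k=0$ for $k\le2r+3$. Then $f_0=f_1=\varphi_\lambda$, and the even and odd generations form two independent one-teacher runs. By Lemma C.1, the pair $(f_{2r+2},f_{2r+3})$ can be prescribed arbitrarily. It therefore suffices to find a periodic solution of (12), with periodic weights, inside the open set $\mathcal U=\{f:R(f)<R_{\rm opt}+\varepsilon\}$.

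**Step 2: reversing time.** For scalars $e_i\ne0$ and $\delta_i$, consider the recursion
$$\psi_{i+1}=\psi_i+e_i\big((1+p)\psi_{i-1}-\psi_i\big)+\delta_i(1-\psi_i).\tag{13}$$
It can be rearranged as
$$(1+p)\psi_{i-1}=\Big(1-\frac{1-\delta_i}{e_i}\Big)\psi_i+\frac1{e_i}\psi_{i+1}-\frac{\delta_i}{e_i}.$$
The three coefficients on the right sum to $1$. So a periodic solution of (13), read backward, is a periodic solution of (12).

**Step 3: a continuous loop.** Choose $\tau>0$ so small that $e^{pu}f^\star\in\mathcal U$ for $0\le u\le\tau$. On $[0,2\tau]$, let $S(u)=\min\{u,2\tau-u\}$.

The functions $1,e^{-p_1S},\dots,e^{-p_rS}$ are linearly independent, so their Gram matrix is invertible. Hence some linear combination $w$ of them satisfies
$$\int_0^{2\tau}w=1,\qquad\int_0^{2\tau}w\,e^{-pS}=f^\star.$$
Let $P(u)=1+c\int_0^uw$, with $c>0$ small enough that $P\ge1/2$. Consider the equation
$$\psi'=S'p\,\psi+\frac{P'}P(1-\psi).\tag{14}$$
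It gives $(Pe^{-pS}\psi)'=P'e^{-pS}$, and so
$$\psi(u)=\frac{e^{pS(u)}}{P(u)}\Big(\psi(0)+c\int_0^uw\,e^{-pS}\Big).$$
The map $\psi(0)\mapsto\psi(2\tau)$ is therefore $\Psi(v)=(v+cf^\star)/(1+c)$, a contraction with fixed point $f^\star$.

As $c\to0$, the solution starting at $f^\star$ converges uniformly to $e^{pS}f^\star$. Fix $c$ small enough that this solution stays in $\mathcal U$.

**Step 4: discretization.** Let $h=\tau/J$ for a large integer $J$. For $0\le i<2J$, set $\delta_i=hP'(ih)/P(ih)$. Set $e_i=h$ if $i<J$, and $e_i=-h$ otherwise. Recursion (13) defines an affine map
$$T_h:(\psi_{-1},\psi_0)\mapsto(\psi_{2J-1},\psi_{2J}).$$

The following estimates are uniform over bounded sets of initial pairs. Each step increases $1+\max\{\|\psi_{i-1}\|_\infty,\|\psi_i\|_\infty\}$ by a factor of at most $1+O(h)$. The iterates are thus bounded, and $\psi_{i+1}-\psi_i=O(h)$ for $i\ge0$.

Recursion (13) differs from Euler's method for (14) by the term $e_i(1+p)(\psi_{i-1}-\psi_i)$. This term is $O(h)$ for $i=0$ and $O(h^2)$ for $i\ge1$. The coefficients of (14) are Lipschitz on each half of $[0,2\tau]$. The discrete Grönwall inequality therefore gives
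$$\psi_i=\psi(ih)+O(h),\qquad0\le i\le2J,\tag{15}$$
where $\psi$ solves (14) with $\psi(0)=\psi_0$.

Consequently, the affine maps $T_h$ converge to $(v',v)\mapsto(\Psi(v),\Psi(v))$. The limit is a contraction in the maximum norm, with fixed point $(f^\star,f^\star)$. For small $h$, the map $T_h$ is then also a contraction, and its fixed point tends to $(f^\star,f^\star)$.

Start (13) at this fixed point and extend $e_i$ and $\delta_i$ periodically. The resulting solution is periodic. By (15), it lies in $\mathcal U$ when $h$ is small. ∎

## Appendix F. Proof of Theorem 5

The recursion is $g_k=1-a+a\sum_{l<k}\xi_{k,l}g_l$, so $g_k\in[0,1]^r$ for all $k$. Let $\mathcal C$ be the convex hull of the limit points of $(g_k)$. It is compact, and ${\rm dist}(g_l,\mathcal C)\to0$. The set $\mathcal C'=\{\xi g:\xi\in[0,1],\ g\in\mathcal C\}$ is the convex hull of $\mathcal C\cup\{0\}$, and is also compact.

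Define the affine map $A(g)=(g-1+a)/a$. The conditions on the weights give
$${\rm dist}(A(g_k),\mathcal C')\le\sum_{l<k}\xi_{k,l}\,{\rm dist}(g_l,\mathcal C)\longrightarrow0.$$
Thus $A$ maps every limit point into $\mathcal C'$. By convexity, $A(\mathcal C)\subseteq\mathcal C'$.

For $g\in\mathcal C$, define the nonempty set
$$\Gamma(g)=\{g'\in\mathcal C:\ A(g)=\xi g'\text{ for some }\xi\in[0,1]\}.$$
This set equals $\mathcal C$ if $A(g)=0$, and equals $\mathcal C\cap\{cA(g):c\ge1\}$ otherwise. In both cases it is convex. The graph of $\Gamma$ is closed because $[0,1]$ is compact.

Kakutani's theorem [6] states that a set-valued self-map of a nonempty compact convex subset of $\mathbb R^r$ has a fixed point if its graph is closed and its values are nonempty and convex. So some $g\in\mathcal C$ and $\xi\in[0,1]$ satisfy $g=1-a+\xi ag$. This means $g=1-\varphi_\mu$, with $\mu=\lambda/(1-\xi)\in[\lambda,\infty]$.

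The estimator is linear in its filter, so $\hat\theta(\mu)$ is a convex combination of limit points of $(\hat\theta_k)$. A convex function $\Phi$ on $\mathbb R^d$ is continuous, so its value at each limit point is at most $\limsup_k\Phi(\hat\theta_k)$. Jensen's inequality completes the proof. ∎
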